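\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathcal{S}_d}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\iRS}{i_{\mathrm{RS}}}
\newcommand{\rd}{\mathrm{d}}

\title{Fundamental Limits of Deterministic Matrix Sensing:\\ Universality Holds If and Only If the Design Is Quasirandom}
\author{Claude}
\date{Autonomous unpublished manuscript}

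\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of a rotationally invariant matrix of extensive rank from noisy linear measurements. The Bayes-optimal error is known when the sensing matrices are independent and obey a central limit theorem. We let them be arbitrary and deterministic, and determine exactly when the answer is universal. The mutual information converges, for every prior and noise level, to a replica formula involving only the spectra of the signal and of the sensing operator if and only if this operator is \emph{quasirandom}: a weighted count of four-cycles takes its smallest possible value. This is a noncommutative form of the Chung--Graham--Wilson condition for graphs. For every quasirandom design we also obtain the minimal mean squared error, and attain it in polynomial time. Applications include matrix completion on explicit graphs, measurements in any orthonormal basis, the context length at which learning from attention scores stops being universal, and the recovery of a random sum of squares up to the dimension-counting limit.
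\end{abstract}

\section{Introduction}

\subsection{Setting of the problem}

Let $\Sd$ be the space of real symmetric $d\times d$ matrices, of dimension $N=d(d+1)/2$. A signal $S^\star\in\Sd$ is drawn from a rotationally invariant prior and observed through
\begin{equation}\label{eq:model}
Y_\mu=\Tr[\Phi_\mu S^\star]+\sqrt\Delta\,Z_\mu,\qquad \mu=1,\dots,n,
\end{equation}
where $\Delta>0$ and the $Z_\mu$ are independent $\mathcal N(0,1)$. The sensing matrices $\Phi_\mu\in\Sd$ are known and \emph{deterministic}.

We equip $\Sd$ with $\langle X,X'\rangle=\frac d2\Tr[XX']$, for which $\mathrm{GOE}(d)$ is the standard Gaussian law. The design matters only through the \emph{sensing operator}
\[
Q(S)=\frac2d\sum_{\mu=1}^n\Tr[\Phi_\mu S]\,\Phi_\mu ,
\]
which can be any positive semidefinite operator on $\Sd$. Indeed, $\langle S,QS\rangle=\sum_\mu\Tr[\Phi_\mu S]^2$, so \eqref{eq:model} is statistically equivalent to
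\begin{equation}\label{eq:model2}
Y=(Q/\Delta)^{1/2}S^\star+Z,\qquad Z\sim\mathrm{GOE}(d).
\end{equation}
We let $d\to\infty$, possibly along a subsequence. We ask for which $Q$ the fundamental limits of \eqref{eq:model2} are those of a randomly rotated operator with the same eigenvalues, and what these limits are.

\subsection{Motivations and related work}

Xu, Maillard, Zdeborov\'a and Krzakala \cite{XMZK} computed the mutual information and the minimal mean squared error (MMSE) for i.i.d.\ sensing matrices satisfying a uniform one-dimensional central limit theorem. This proved the predictions of \cite{MTM} for wide quadratic networks. They left open which designs satisfy their assumption. Many natural designs lie outside any such framework, because they have no independent samples: a fixed set of observed entries, or the coefficients of a polynomial as a function of its Gram matrix.

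For vector signals with independent entries, the replica formula for rotationally invariant designs goes back to \cite{TUK}; see \cite{LFSW} for a proof at high temperature. Sufficient conditions for the universality of algorithms under structured designs are given in \cite{DSL,WZF}, and the work of Dudeja, Sen and Lu \cite{DSL} is the closest to ours in spirit.

For matrix signals, universality of message passing with spectral denoisers is known for designs with independent entries \cite{LWF} and for Gaussian rank-one designs \cite{NLS}. Chen and El Alaoui \cite{CE} prove a free-probabilistic state evolution for Gaussian sensing matrices. For random entrywise channels, He et al.\ \cite{He} predict the performance of an iterative scheme, and Yun and Dudeja \cite{YD} prove the prediction for three denoising steps. All these results on matrix signals use the randomness of the design or of the channel.

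\subsection{Main contributions}

Our main result, Theorem~\ref{thm:main}, is a necessary and sufficient condition for universality, which can be evaluated on a single given operator. Theorem~\ref{thm:mmse} gives the MMSE throughout this class of designs, and shows that there is no gap between statistical and computational limits. Both theorems allow any compactly supported limiting spectrum for the signal. Section~\ref{sec:app} decides the condition for six families of designs, including those of \cite{XMZK}.

We treat symmetric matrices and additive Gaussian noise. The nonlinear channels and rectangular matrices of \cite{XMZK} are not covered.

\subsection{Notations}

We write $\tr=\frac1d\Tr$ for $d\times d$ matrices and $|X|^2=\langle X,X\rangle$. The identity matrix is $I_d$, and the identity of $\Sd$ is $\Id$. The operator, Frobenius and nuclear norms are $\|\cdot\|_\op$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A sequence of matrices or operators is \emph{bounded} if its operator norm is $O(1)$, and a \emph{contraction} is a real $d\times d$ matrix with operator norm at most $1$. For a random matrix we put $\|X\|_2^2=\E\tr[X^\top X]$, so that $\E|X|^2=(1+o(1))N\|X\|_2^2$. Finally, $\nu(f)=\int f\,\rd\nu$.

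\section{Main results and applications}

\subsection{Assumptions}

\begin{assumption}[Prior]\label{ass:prior}
The law of $S^\star$ is invariant under orthogonal conjugation. Its empirical spectral distribution satisfies $\E\,W_2(\mu_{S^\star},\mu_0)^2\to0$, where $\mu_0$ is compactly supported with variance $v>0$.
\end{assumption}

This includes the symmetric priors of \cite{XMZK}, Wishart matrices of any aspect ratio, and random projections.

\begin{assumption}[Spectrum of the design]\label{ass:design}
$\Tr Q=O(N)$, and the empirical distribution of the $N$ eigenvalues of $Q$ converges weakly to a law $\nu\ne\delta_0$.
\end{assumption}

Let $M$ be a linear operator on $\Sd$, extended by zero to antisymmetric matrices, and write $M(X)_{ij}=\sum_{k,l}M_{ij,kl}X_{kl}$. Its \emph{realignment} is the symmetric $d^2\times d^2$ matrix
\[
R(M)_{(ik),(jl)}=M_{ij,kl}.
\]
We define
\[
\|M\|_\square=\frac2d\|R(M)\|_\op,\qquad C_4(M)=\frac{16}{d^4}\Tr[R(M)^4].
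\]
Both tend to $1$ for $M=\Id$. If $M$ is entrywise multiplication by the adjacency matrix of a graph, then $C_4(M)$ is the density of four-cycles in the graph, up to $o(1)$.

\begin{definition}[Quasirandom design]\label{def:qr}
The sequence $Q$ is \emph{quasirandom} if, for every bounded continuous $f:[0,\infty)\to\R$,
\[
\Big\|f(Q)-\frac{\Tr f(Q)}{N}\,\Id\Big\|_\square\longrightarrow0 .
\]
\end{definition}

\subsection{Limit of the mutual information}

Let $\mu_t$ be the free convolution of $\mu_0$ with the semicircle law of variance $t$, and let $\rho_t$ be its density. The asymptotic mutual information and MMSE of matrix denoising at signal-to-noise ratio $r$ are
\[
\psi(r)=\iint\log|y-y'|\,\mu_{1/r}(\rd y)\mu_{1/r}(\rd y')+\frac12\log r+\frac14,
\qquad
m(r)=\frac1r-\frac{4\pi^2}{3r^2}\int\rho_{1/r}^3 .
\]
The replica-symmetric potential is
\begin{equation}\label{eq:pot}
\psi(r)+\frac12\int\log\Big(\gamma+\frac q\Delta\Big)\nu(\rd q)-\frac12\log(r+\gamma).
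\end{equation}
Its critical points are the solutions of
\begin{equation}\label{eq:fp}
m(r)=\int\frac{\nu(\rd q)}{\gamma+q/\Delta}=\frac1{r+\gamma}.
\end{equation}
We show in Lemma~\ref{lem:fp} that \eqref{eq:fp} always has exactly one solution $(r^\star,\gamma^\star)\in(0,\infty)^2$. Let $\iRS(\mu_0,\nu,\Delta)$ be the value of \eqref{eq:pot} at this point.

\begin{theorem}[Characterization of universality]\label{thm:main}
Under Assumption~\ref{ass:design}, the following are equivalent.
\begin{itemize}
\item[(i)] $Q$ is quasirandom.
\item[(ii)] For every $\Delta>0$,
\[
C_4\big(Q(Q+\Delta)^{-1}\big)\longrightarrow\Big(\int\frac{q}{q+\Delta}\,\nu(\rd q)\Big)^4 .
\]
\item[(iii)] For every prior satisfying Assumption~\ref{ass:prior} and every $\Delta>0$,
\[
\frac1N I(S^\star;Y)\longrightarrow\iRS(\mu_0,\nu,\Delta).
\]
\end{itemize}
\end{theorem}

\begin{remark}
For any design, the right-hand side in (ii) is an asymptotic lower bound on the left-hand side. If $Q$ is a projection of rank $(p+o(1))N$, then (ii) is the single condition $C_4(Q)\to p^4$. For $n=\alpha d^2$ independent GOE sensing matrices, \eqref{eq:fp} becomes $r=4\alpha/(\Delta+2m(r))$, the equation found in \cite{MTM,XMZK}.
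\end{remark}

\subsection{Limit of the MMSE}

\begin{theorem}[MMSE and efficient estimation]\label{thm:mmse}
Under Assumptions~\ref{ass:prior} and~\ref{ass:design}, if $Q$ is quasirandom, then for every $\Delta>0$
\[
\E\tr\big[(S^\star-\E[S^\star|Y])^2\big]\longrightarrow m(r^\star).
\]
For each $\delta>0$, an estimator computable in polynomial time has limiting error at most $m(r^\star)+\delta$. It uses a number of linear solves and spectral denoising steps that does not depend on $d$.
\end{theorem}

Let $p=\nu((0,\infty))$ be the fraction of directions that are measured. Let $\mathfrak d=1-\sum_x\mu_0(\{x\})^2$, which is the normalized number of degrees of freedom of the signal. For a Wishart matrix of rank $\kappa d\le d$, one has $\mathfrak d=\kappa(2-\kappa)$.

\begin{corollary}[Recovery threshold]\label{cor:thr}
If $p>\mathfrak d$, then $m(r^\star)=O(\Delta)$ as $\Delta\to0$. If $p<\mathfrak d$, then $m(r^\star)$ stays bounded away from zero.
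\end{corollary}

One can always add noise to noiseless data. Hence, for $p>\mathfrak d$, noiseless quasirandom measurements give $S^\star$ up to an arbitrarily small normalized error in polynomial time. We do not claim exact recovery, which quasirandomness cannot imply: a quasirandom design may ignore a whole row of the matrix.

\subsection{Applications}\label{sec:app}

For a random design independent of the signal, the statements below hold in probability. Our theorems then apply conditionally on the design, along any subsequence on which Assumption~\ref{ass:design} holds.

\begin{proposition}\label{prop:ex}
\leavevmode
\begin{itemize}
\item[(a)] \textbf{Random rotations.} If $D\succeq0$ is deterministic and $U$ is a Haar orthogonal operator on $\Sd$, then $UDU^\top$ is quasirandom.
\item[(b)] \textbf{Independent samples.} Let $n/d^2\to\alpha>0$, and let the $\Phi_\mu$ be i.i.d.\ with the first two moments of $G\sim\mathrm{GOE}(d)$. Suppose, as in \cite{XMZK}, that $\E h(\Tr[\Phi S])-\E h(\Tr[GS])\to0$ for bounded Lipschitz $h$, uniformly over $S$ in operator-norm balls. Then $Q$ is quasirandom.
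\item[(c)] \textbf{Entries on a graph.} The projection on the entries indexed by the edges of a graph of density $p+o(1)$ is quasirandom if and only if the graph is quasirandom in the sense of \cite{CGW}.
\item[(d)] \textbf{Any basis.} Keep each element of an arbitrary orthonormal basis of $\Sd$ independently with probability $p$. The projection on the span of the kept elements is quasirandom.
\item[(e)] \textbf{Attention scores.} Draw $T$ sequences of $L$ independent tokens $x_a\sim\mathcal N(0,I_d)$, with $TL^2\asymp d^2$. Measure all the scores $x_a^\top Sx_b/\sqrt d$ within each sequence. Then $Q$ is quasirandom if $L=o(d)$, and is not if $L\asymp d$.
\item[(f)] \textbf{Polynomials.} Fix $k\ge2$, let $D\to\infty$, and identify $\R^d$ with $\mathrm{Sym}^k(\R^D)$. The projection of $\Sd\subset(\R^D)^{\otimes2k}$ on $\mathrm{Sym}^{2k}(\R^D)$ is quasirandom, with $p=2/\binom{2k}{k}$.
\end{itemize}
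\end{proposition}

By (a), statement (iii) of Theorem~\ref{thm:main} says precisely that $Q$ carries the same information as a random rotation of itself.

\medskip\noindent\textbf{Deterministic matrix completion --}
By (c), the entries on a Paley graph determine a Wishart matrix of rank $\kappa d$, stably and in polynomial time, for every $\kappa<1-1/\sqrt2$. On a dense graph that is not quasirandom, the replica formula fails for some prior. Part (d) needs no incoherence condition, and applies for instance to real Pauli measurements.

\medskip\noindent\textbf{Learning from sequences --}
Attention-indexed models have been analyzed by Gaussian equivalence at fixed sequence length \cite{BTEZ}. For linearly observed scores, (e) shows that spectral universality persists for all sublinear lengths. It breaks down when the length is proportional to the embedding dimension.

\medskip\noindent\textbf{Sums of squares --}
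The projection in (f) records the coefficients of the form $x\mapsto(x^{\otimes k})^\top S\,x^{\otimes k}$. For a Wishart matrix of rank $\kappa d$, this form is a sum of $\kappa d$ squares of Gaussian forms of degree $k$. Its Gram matrix can therefore be recovered, to any fixed relative accuracy and in polynomial time, when
\[
\kappa(2-\kappa)<2\Big/\binom{2k}{k},\qquad \kappa<1.
\]
Stable recovery is impossible for larger $\kappa$. For quartics, the threshold is $\frac12(1-\sqrt{2/3})D^2\approx0.092\,D^2$ squares. For comparison, the semidefinite method of \cite{Tav}, which recovers exactly, is analyzed for at most $D-1$ squares.

\section{Sketch of proofs of the main results}

From now on we replace $Q$ by $Q/\Delta$, so that $\Delta=1$. We subtract a multiple of $I_d$ so that $\mu_0$ is centered, and write $S$ for the signal. The proof has three ingredients, which are carried out in full in the appendices.

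\subsection{A quasirandom operator creates free noise -- ingredient (i)}

We use orthogonal, or vector, approximate message passing \cite{MP,RSF} with a spectral denoiser \cite{BABP}, as in \cite{TARM,He}. Start from $\omega=0$ and $\gamma=1/v$. Given $(\omega,\gamma)$, set
\[
\theta=\int\frac{q}{\gamma+q}\,\nu(\rd q),\qquad r=\frac{\gamma\theta}{1-\theta},
\]
and compute
\begin{equation}\label{eq:alg}
\hat S=\omega+(\gamma+Q)^{-1}Q^{1/2}(Y-Q^{1/2}\omega),\quad
X=\omega+\frac{\hat S-\omega}{\theta},\quad
\omega^+=\frac{\eta(X)-cI_d-bX}{1-b}.
\end{equation}
Here $\eta$ is a Lipschitz function applied to the eigenvalues. To define the constants, take free variables $x,w$ in a tracial $W^*$-probability space with trace $\tau$, where $x\sim\mu_0$ and $w$ is semicircular with variance $1/r$. Then
\begin{equation}\label{eq:const}
c=\tau[\eta(x+w)],\quad b=r\,\tau[\eta(x+w)w],\quad
\frac1{\gamma^+}=\frac{\tau[(x-\eta(x+w)+c+bw)^2]}{(1-b)^2}.
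\end{equation}

\begin{proposition}[Performance of the iteration]\label{prop:alg}
Under the hypotheses of Theorem~\ref{thm:mmse}, for every $\delta>0$, finitely many steps with suitable functions $\eta$ produce $\gamma$ and $\hat S$ such that $|\gamma-\gamma^\star|\le\delta$ and
\[
\frac1N\E\langle S-\hat S,a(Q)(S-\hat S)\rangle\longrightarrow\int\frac{a(q)}{\gamma+q}\,\nu(\rd q)
\]
for every bounded continuous $a\ge0$.
\end{proposition}

The difficulty is that the same deterministic operator is used at every step, so there is no randomness of the design to condition on. We instead write the signal as a function of a GOE matrix and expand the iterates in Wiener chaos. The key estimate, Lemma~\ref{lem:closure}(c), implies that an operator with $\|M\|_\square\to0$ maps Wick products of matrices to asymptotically semicircular matrices.

Controlling matrix chaos by flattenings goes back to \cite{HP}; see also \cite{BLNH}. Our semicircularity criterion is a matrix analogue of the contraction criterion of \cite{KNPS}, and is related to intrinsic freeness \cite{BBH}. Partial transposition \cite{Aub} is a known instance of the phenomenon.

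\subsection{From the algorithm to the mutual information -- ingredient (ii)}

By the I-MMSE relation, Proposition~\ref{prop:alg} bounds from above the information gained along any increasing path of operators $f_s(Q)$. For bounded $Q$, we go from $0$ to $Q$, and then from $Q$ to a multiple of $\Id$. The endpoint is matrix denoising, whose mutual information is known. Since \eqref{eq:fp} has a unique solution along the path, the two upper bounds add up to exactly this value, so both are tight. This area argument comes from \cite{MT,DM}. Uniqueness follows from a monotonicity property of the free Fisher information, Lemma~\ref{lem:mono}.

\subsection{Necessity -- ingredient (iii)}

We perturb the semicircle law by a fourth free cumulant $\varepsilon$. Put $\Pi=Q(1+Q)^{-1}$ and $\theta=\lim\Tr\Pi/N$. The replica formula then decreases by $\varepsilon^2\theta^4/8$ to leading order. The true mutual information per dimension decreases by at least $\varepsilon^2C_4(\Pi)/8$ to leading order. The two can agree only if $C_4(\Pi)$ is asymptotically minimal.

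\appendix

\section{Classical facts and first remarks}

\subsection{Free convolution and Gaussian channels}

Let $x\sim\mu_0$ be free from a semicircular $w$ of variance $t>0$. Put $y=x+w$ and $G_t(z)=\int(z-u)^{-1}\mu_t(\rd u)$. Write $I(Q)$ for the mutual information in \eqref{eq:model2} with $\Delta=1$. We use the following known results.

\begin{itemize}
\item[(F1)] \cite{Bia} The density $\rho_t$ is continuous and compactly supported. The function $G_t$ extends continuously to the closed upper half-plane, $|G_t|\le t^{-1/2}$, and $G_t(z)=G_0(z-tG_t(z))$ for $\operatorname{Im}z>0$.

\item[(F2)] \cite{Voi} With $\xi=2\operatorname{Re}G_t(y)$, one has $\tau[w|y]=t\xi$ and $\tau[\xi y]=1$. The free Fisher information is
\[
\varphi(t)=\tau[\xi^2]=\frac{4\pi^2}3\int\rho_t^3=2\frac{\rd}{\rd t}\iint\log|u-u'|\,\mu_t(\rd u)\mu_t(\rd u').
\]
The function $1/\varphi(t)-t$ is nondecreasing (free Stam inequality) and at most $v$ (free Cram\'er--Rao inequality). The free entropy dimension $\limsup_{r\to\infty}2\psi(r)/\log r$ equals $\mathfrak d$.

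\item[(F3)] \cite{GZ,PBM,MTM} If the signal is rotationally invariant, with deterministic and uniformly bounded eigenvalues whose empirical law tends to $\mu_0$, then $I(r\,\Id)/N\to\psi(r)$. This extends to Assumption~\ref{ass:prior}, because coupled signals with $\|S\|_2=O(1)$ and $\|S-S'\|_2\to0$ give mutual informations that differ by $o(N)$ \cite{PW}.

\item[(F4)] \cite{GSV} Along a path $Q_s=Q_0+sA$, where $Q_0,A\succeq0$ commute,
\[
\frac{\rd}{\rd s}I(Q_s)=\frac12\min_{\hat S}\E\langle S-\hat S,A(S-\hat S)\rangle .
\]
The minimum is over estimators based on the observation with operator $Q_s$.
\end{itemize}

By (F2), $m(r)=t-t^2\varphi(t)=\tau[(x-\tau[x|y])^2]$ for $t=1/r$, and $\psi'=m/2$. Moreover $m(r)>0$. Otherwise $x$ would commute with $w$, whereas freeness gives $\tau[xwxw]=0<\tau[x^2w^2]$. By (F3) and (F4), $0\le\psi(r)\le rv/2$.

\subsection{The realignment norm}

For $A,B\in\R^{d\times d}$, put $M[A,B]=\sum M_{ij,kl}A_{ik}B_{jl}$. This is the bilinear form of $R(M)$. It also equals $\Tr[M^\top(A\otimes B)]$, where $(A\otimes B)(X)=AXB^\top$. In particular,
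\[
\Id[A,B]=\tfrac12(\Tr A\Tr B+\Tr[AB]),\qquad M[I_d,I_d]=\Tr M .
\]

\begin{lemma}\label{lem:box}
Let $M$ be a bounded sequence of operators on $\Sd$.
\begin{itemize}
\item[(a)] $\|M\|_\square\le2\|M\|_F/d$.
\item[(b)] $\|M\|_\square\to0$ if and only if $M[A,B]=o(d^2)$ uniformly over contractions $A,B$.
\item[(c)] If $\Tr M/N\to\theta>0$, then $\liminf C_4(M)\ge\theta^4$. Moreover, $C_4(M)\to\theta^4$ if and only if $\|M-\theta\,\Id\|_\square\to0$.
\item[(d)] If $\Tr Q=O(N)$, it suffices to check Definition~\ref{def:qr} for $f(q)=1/(q+\lambda)$ with $\lambda>0$ rational.
\end{itemize}
\end{lemma}

\begin{proof}
(a) $R(M)$ and $M$ have the same entries.

(b) Contractions have Frobenius norm at most $\sqrt d$, which gives one direction. Conversely, let $\|A\|_F,\|B\|_F\le\sqrt d$, so that their nuclear norms are at most $d$. The part of $A$ or $B$ with singular values above $K$ has nuclear norm at most $d/K$. Since $|M[A,B]|\le\|M\|_\op\|A\|_*\|B\|_*$, we get $|M[A,B]|\le K^2o(d^2)+O(d^2/K)$. Let $d\to\infty$ and then $K\to\infty$.

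(c) Put $\tilde R=2R(M)/d$, and view $e=I_d/\sqrt d$ as a unit vector. Then $\|\tilde R\|_F=O(1)$ and $e^\top\tilde Re\to\theta$. Also $2R(\Id)/d=ee^\top+o(1)$ in operator norm. The top eigenvalue of $\tilde R$ is at least $\theta-o(1)$, which gives the lower bound.

If $\Tr\tilde R^4\to\theta^4$, the top eigenvalue tends to $\theta$ and all others tend to $0$. The top eigenvector must then align with $e$, so $\|\tilde R-\theta ee^\top\|_\op\to0$. Conversely, this convergence and the Frobenius bound imply convergence in Schatten $4$-norm.

(d) These functions and the constants span a dense subspace of $C([0,\infty])$, by injectivity of the Stieltjes transform. A bounded continuous $f$ agrees with $f(\cdot\wedge K)$ on all but $\Tr Q/K$ eigenvalues of $Q$. Conclude with (a).
\end{proof}

Parts (c) and (d) prove that (i) and (ii) are equivalent in Theorem~\ref{thm:main}.

\section{Uniqueness of the fixed point}

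\begin{lemma}\label{lem:mono}
The function $r\mapsto r\,m(r)$ is continuous and nondecreasing, with values in $(0,1)$.
\end{lemma}

\begin{proof}
We have $rm(r)=1-t\varphi(t)$ with $t=1/r$, and $\varphi$ is positive and decreasing. It therefore suffices to show that $t\varphi(t)$ is nondecreasing.

For $\operatorname{Im}z>0$, put $\zeta=z-tG_t(z)$. Taking imaginary parts in $z=\zeta+tG_0(\zeta)$ gives $t\int|\zeta-u|^{-2}\mu_0(\rd u)<1$. Hence $\beta=tG_0'(\zeta)$ satisfies $|\beta|<1$. Differentiating the identity in (F1) yields
\[
\operatorname{Re}\,tG_t'(z)=\operatorname{Re}\frac{\beta}{1+\beta}<\frac12,\qquad \partial_tG_t=-G_tG_t' .
\]
On a horizontal line $\operatorname{Im}z=\epsilon$, write $G_t=h-\mathrm i k$ with $k>0$. Then $\partial_tk=-(hk)'$, and integration by parts gives
\[
\frac{\rd}{\rd t}\Big(t\int k^3\Big)=\int k^3\,(1-2th')\ge0 .
\]
As $\epsilon\to0$, the Poisson smoothing $k/\pi$ converges to $\rho_t$ in $L^3$.
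\end{proof}

Define
\[
g(\gamma)=\int\frac{\nu(\rd q)}{\gamma+q},\qquad
\varrho(\gamma)=\frac1{g(\gamma)}-\gamma,\qquad
\Gamma(r)=\frac1{m(r)}-r=\Big(\frac1{\varphi(1/r)}-\frac1r\Big)^{-1}.
\]
The system \eqref{eq:fp} reads $r=\varrho(\gamma)$ and $\gamma=\Gamma(r)$. We abbreviate $\iRS(\mu_0,\nu,1)$ to $\iRS(\nu)$.

\begin{lemma}\label{lem:fp}
Let $\nu\ne\delta_0$ have finite mean $\bar q$. Then \eqref{eq:fp} has a unique solution, and it satisfies $r^\star\le\bar q$ and $\gamma^\star\ge1/v$. The iterates of $\Gamma\circ\varrho$ started at $1/v$ converge to $\gamma^\star$. The solution is nondecreasing in $\nu$ for the stochastic order. Both the solution and $\iRS(\nu)$ are continuous under weak convergence with bounded means.
\end{lemma}

\begin{proof}
By (F2), $\Gamma$ is nondecreasing and $\Gamma\ge1/v$. By Cauchy--Schwarz, $\varrho$ is nondecreasing, and by Jensen's inequality $0<\varrho\le\bar q$. So the iterates increase, stay below $\Gamma(\bar q)$, and converge to a solution.

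Suppose that $(r,\gamma)$ and $(r',\gamma')$ are solutions with $\gamma<\gamma'$. Then $m(r)=g(\gamma)>g(\gamma')=m(r')$. Since $m=1/(r+\Gamma)$ is decreasing, $r<r'$. The function $\gamma g(\gamma)$ is strictly increasing because $\nu\neq\delta_0$. Lemma~\ref{lem:mono} now gives the contradiction
\[
1=rm(r)+\gamma g(\gamma)<r'm(r')+\gamma'g(\gamma')=1 .
\]

Increasing $\nu$ increases $\varrho$, hence every iterate, hence the solution. For continuity, note that the solution lies in $[\varrho(1/v),\bar q]\times[1/v,\Gamma(\bar q)]$, and that any limit point solves the limiting system. Bounded means make $\log(\gamma+q)$ uniformly integrable.
\end{proof}

\section{State evolution: proof of Proposition~\ref{prop:alg}}

\subsection{Matrix-valued Wiener chaos}

Let $G,Z$ be independent $\mathrm{GOE}(d)$ matrices. View $\zeta=(G,Z)$ as a standard Gaussian vector in $H=\Sd\oplus\Sd$. A \emph{kernel} of order $p\ge0$ is a deterministic tensor $F\in\R^d\otimes\R^d\otimes H^{\otimes p}$, where $p$ does not depend on $d$. Its last $p$ legs are its \emph{leaves}. It defines the random matrix
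\[
\chi(F)_{ij}=\sum_{\alpha_1,\dots,\alpha_p}F(i,j;\alpha_1,\dots,\alpha_p)\,{:}\zeta_{\alpha_1}\cdots\zeta_{\alpha_p}{:}\,,
\]
where the colons denote Wick ordering. We have $\E\chi(F)=0$ if $p\ge1$, and $\E\|\chi(F)\|_F^2\le p!\,\|F\|_F^2$. The product formula \cite[Chapter~3]{Jan} is
\begin{equation}\label{eq:wick}
\chi(F)\chi(F')=\sum_\pi\chi(F\diamond_\pi F').
\end{equation}
The sum is over partial matchings $\pi$ between the leaves of $F$ and those of $F'$. The kernel $F\diamond_\pi F'$ is $\sum_kF(i,k;\cdot)F'(k,j;\cdot)$ with the matched leaves contracted. We write $F\diamond F'$ for the empty matching, and extend $\chi(F)\diamond\chi(F')=\chi(F\diamond F')$ bilinearly.

For a set $J$ of leaves, let $F^{iJ|jJ^c}$ be the flattening of $F$ with rows indexed by the legs $(i,J)$ and columns by $(j,J^c)$. Define $F^{ijJ|J^c}$ likewise. We call $F$
\begin{itemize}
\item \emph{tame} if $\|F^{iJ|jJ^c}\|_\op=O(1)$ for all $J$;
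\item \emph{regular} if $p\ge1$ and $\|F^{ijJ|J^c}\|_\op=O(d^{-1/2})$ whenever $J^c\neq\emptyset$;
\item \emph{primitive} if it is regular and $\|F^{iJ|jJ^c}\|_\op=o(1)$ whenever $J,J^c\ne\emptyset$;
\item \emph{negligible} if $\|F\|_F=o(\sqrt d)$.
\end{itemize}
These classes are stable under the transposition $i\leftrightarrow j$. Moving a leg of dimension $d$ across a flattening multiplies its norm by at most $\sqrt d$, so regular kernels are tame. Taking $J=\emptyset$ shows that tame kernels have $\|F\|_F=O(\sqrt d)$.

We use the same four words for random matrices that are sums of a fixed number of terms $\chi(F)$ with $F$ in the class. We write $X\equiv X'$ if $X-X'$ is negligible, which implies $\|X-X'\|_2\to0$. For bounded $M$, the matrices $M(G)$ and $M(Z)$ have regular kernels of order one, so they are primitive.

In the proofs we describe a flattening as a linear map between two groups of legs. It is tacitly tensored with the identity on all other legs.

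\begin{lemma}\label{lem:closure}
\leavevmode
\begin{itemize}
\item[(a)] If $F,F'$ are tame, so is $F\diamond_\pi F'$. If one is tame and the other negligible, then $F\diamond_\pi F'$ is negligible.
\item[(b)] If $F,F'$ are regular and $M$ is bounded, then $F\diamond F'$ and $M(F)$ are regular.
\item[(c)] If moreover $\|M\|_\square\to0$, then $M(F\diamond F')$ is primitive.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a set $J$ of leaves of the product. Let $J_1,K_1$ be the unmatched leaves of $F$ inside and outside $J$. Define $J_2,K_2$ similarly for $F'$, and let $C$ denote the matched legs.

(a) The flattening is the composition of
\[
F':(j,K_2)\to(k,C,J_2)\qquad\text{and}\qquad F:(k,C,K_1)\to(i,J_1).
\]
For the second claim, say that $F'$ is negligible. Then $F\diamond_\pi F'$ is the image of $F'$ under the bounded map $F:(k,C)\to(i,J_1,K_1)$.

(b) The claim on $M(F)$ is immediate. For the product, we may assume $K_2\ne\emptyset$ by transposition. Compose $F':K_2\to(k,j,J_2)$, of norm $O(d^{-1/2})$, with the bounded map $F:(k,K_1)\to(i,J_1)$.

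(c) Let $J,J^c\neq\emptyset$. Both kernels have leaves, so either $J_1,K_2\ne\emptyset$ or $J_2,K_1\ne\emptyset$. Since $M(X^\top)=M(X)$, we may assume the former. The kernel is $\sum_{a,b,k}M_{ij,ab}F(a,k;\cdot)F'(k,b;\cdot)$. Its flattening $(j,K_1,K_2)\to(i,J_1,J_2)$ is the composition of
\[
F':K_2\to(k,b,J_2),\qquad R(M):(j,b)\to(i,a),\qquad F:(a,k,K_1)\to J_1 .
\]
These maps have norms $O(d^{-1/2})$, $\frac d2\|M\|_\square$ and $O(d^{-1/2})$.
\end{proof}

A \emph{word} of length $l$ is a kernel $V=F_1\diamond\dots\diamond F_l$ with primitive factors. A \emph{prefix} is the set of all leaves of $F_1,\dots,F_s$, for some $0\le s\le l$.

\begin{lemma}\label{lem:prefix}
Let $V$ be a word. If $J$ is a prefix, then $\|V^{iJ|jJ^c}\|_*=O(d)$. Otherwise $\|V^{iJ|jJ^c}\|_\op=o(1)$.
\end{lemma}

\begin{proof}
At a prefix, the flattening is bounded and has rank at most $d$.

In general, the flattening is a composition of bounded flattenings of the factors, as in Lemma~\ref{lem:closure}(a). If $J$ splits the leaves of some $F_s$, then one of these is $o(1)$. If $J$ splits no factor and is not a prefix, there is an $s$ with all leaves of $F_s$ outside $J$ and all leaves of $F_{s+1}$ inside $J$. The corresponding flattening of $F_s\diamond F_{s+1}$ is the composition of $F_s:\text{leaves}\to(i,k)$ and $F_{s+1}:(k,j)\to\text{leaves}$. Its norm is $O(1/d)$.
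\end{proof}

\begin{lemma}\label{lem:words}
Let $W,W_s,W'_s$ be symmetric primitive matrices, let $l,l'\ge1$, and put $\mathcal E_s(B)=\E[W_sBW'_s]$.
\begin{itemize}
\item[(a)] Uniformly over deterministic contractions $A,B$,
\[
\E\tr\big[A(W_1\diamond\dots\diamond W_l)B(W'_{l'}\diamond\dots\diamond W'_1)\big]
=\mathbf 1_{l=l'}\tr\big[A\,\mathcal E_1\circ\dots\circ\mathcal E_l(B)\big]+o(1).
\]
\item[(b)] $W\,(W_1\diamond\dots\diamond W_l)\equiv W\diamond W_1\diamond\dots\diamond W_l+\E[WW_1]\,(W_2\diamond\dots\diamond W_l)$.
\end{itemize}
\end{lemma}

\begin{proof}
By multilinearity, we may assume that $W=\chi(F)$, $W_s=\chi(F_s)$ and $W'_s=\chi(F'_s)$, with kernels symmetric in $(i,j)$. Put $V=F_1\diamond\dots\diamond F_l$ and $V'=F_1'\diamond\dots\diamond F'_{l'}$.

(a) The expectation is a sum over bijections $\pi$ between the leaves of $V$ and those of $V'$. Each term is $1/d$ times the Euclidean inner product of $AVB$ and $V'$, with leaves identified by $\pi$.

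Suppose that $\pi$ identifies a prefix of one word with a non-prefix of the other. Flatten both kernels at this set. By Lemma~\ref{lem:prefix} and the duality between operator and nuclear norms, the term is $o(1)$.

For the remaining bijections, $l=l'$ and $\pi$ matches $F_s$ with $F'_s$ for every $s$. Their sum is $\tr[A\,\mathcal E_1\circ\dots\circ\mathcal E_l(B)]$.

(b) Apply \eqref{eq:wick}. Consider a nonempty matching between a set $C$ of leaves of $F$ and a set $C'$ of leaves of $V$.
\begin{itemize}
\item If $C^c\neq\emptyset$, the term is the image of $V$ under $F:(k,C)\to(i,C^c)$. This map has norm $o(1)$, so the term is negligible.
\item If $C^c=\emptyset$ and $C'$ is not a prefix, the term is the image of $F$ under $V:(k,C')\to(j,C'^c)$. It is negligible by Lemma~\ref{lem:prefix}.
\end{itemize}
The other nonempty matchings add up to
\[
\sum_{s=1}^l\E\big[W(W_1\diamond\dots\diamond W_s)\big]\,(W_{s+1}\diamond\dots\diamond W_l).
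\]
For $s\ge2$, the expectation is a bounded matrix by Lemma~\ref{lem:closure}(a), and it has nuclear norm $o(d)$ by part (a). It is therefore negligible, and so is the corresponding term.
\end{proof}

\subsection{Semicircular limits}

For centered symmetric random matrices, let $\Cov(X,X')$ be the operator $S\mapsto\E[X\langle X',S\rangle]$. It is bounded when $X$ and $X'$ are regular. Since $\Cov(X,X')[A,B]=\frac{d^2}2\E\tr[A^\top XBX']$, Lemma~\ref{lem:box}(b) gives, for regular matrices,
\begin{equation}\label{eq:star}
\|\Cov(X,X')-c\,\Id\|_\square\to0
\iff
\sup_{A,B}\big|\E\tr[AXBX']-c\tr A\tr B\big|\to0 ,
\end{equation}
where the supremum is over contractions.

Call a symmetric random matrix \emph{composite} if it is a sum of a fixed number of terms $\chi(F\diamond F')$ with $F,F'$ regular. Composite matrices have chaos order at least two, so they are uncorrelated with $G$ and $Z$.

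\begin{proposition}\label{prop:semi}
Let $W_1,\dots,W_k$ be symmetric primitive matrices with $\|\Cov(W_a,W_b)-c_{ab}\Id\|_\square\to0$. Let $(w_a)$ be a semicircular family with covariance $(c_{ab})$, and let $P$ be a real self-adjoint noncommutative polynomial. Then $\E\tr P(W)\to\tau[P(w)]$.

Moreover, write $P(w)=c_0+\sum_ac_aw_a+u$, where $u$ is the part of degree at least two in the free Wick expansion of $P$. There is a composite $U$ such that
\[
P(W)\equiv c_0I_d+\sum_ac_aW_a+U,\qquad \|\Cov(U,U)-\tau[u^2]\,\Id\|_F=o(d).
\]
\end{proposition}

\begin{proof}
The matrix $\E[W_aW_b]-c_{ab}I_d$ is bounded, and has nuclear norm $o(d)$ by \eqref{eq:star}. So it is negligible. By Lemma~\ref{lem:words}(b), the products $W_{b_1}\diamond\dots\diamond W_{b_l}$ then satisfy, up to negligible terms, the recursion
\[
w_a\Psi_{b_1\dots b_l}=\Psi_{ab_1\dots b_l}+c_{ab_1}\Psi_{b_2\dots b_l}
\]
that defines the free Wick polynomials, with $\Psi_\emptyset=1$ and $\Psi_a=w_a$. Multiplication by $W_a$ preserves negligibility. By induction on the degree, $P(W)$ is therefore equivalent to the combination of these products with the coefficients of the Wick expansion of $P$.

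Wick polynomials of different degrees are orthogonal for $\tau$. This gives the convergence of $\E\tr P(W)$. It also gives the decomposition, where $U$ is the symmetrized sum of the terms of length at least two.

Next apply Lemma~\ref{lem:words}(a) to each pair of terms of $U$. The maps $\mathcal E_s$ send contractions to uniformly bounded matrices, so \eqref{eq:star} removes them one at a time, starting with $\mathcal E_1$. Hence $\E\tr[AUBU]=\sigma\tr A\tr B+o(1)$ uniformly, for a constant $\sigma$. Taking $A=B=I_d$ and using the convergence of moments gives $\sigma=\tau[u^2]$. Thus the bounded operator $D=\Cov(U,U)-\sigma\,\Id$ satisfies $\|D\|_\square\to0$.

It remains to upgrade this to the Frobenius norm. We have
\[
\|D\|_F^2=\Tr[D\Cov(U,U)]-\sigma\Tr D=\frac{d^2}2\,\E\tr[U\,D(U)]-\sigma D[I_d,I_d].
\]
The last term is $o(d^2)$. By Lemma~\ref{lem:closure}(c), $D(U)$ is primitive, while $U$ is a combination of words of length at least two. So $\E\tr[U\,D(U)]\to0$, by Lemma~\ref{lem:words}(a) with $l'=1$.
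\end{proof}

\subsection{Analysis of the iteration}

Couple $S$ and $G$, independently of $Z$, so that they have the same Haar eigenvectors with eigenvalues in the same order. Let $\mathsf g$ be a standard semicircular variable. Realize $x=h_0(\mathsf g)$, where $h_0$ is the monotone transport map to $\mu_0$. By Assumption~\ref{ass:prior} and Wigner's theorem, for every polynomial $h$,
\[
\|S-h(G)\|_2^2\longrightarrow\tau[(x-h(\mathsf g))^2].
\]

Call $E$ \emph{exactly white} with variance $s$ if $E=aG+U$, where $a$ is a constant, $U$ is composite, and $\|\Cov(E,E)-s\,\Id\|_F=o(d)$. Call $E$ \emph{white} if, for every $\delta>0$, there is an exactly white $E'$ with $\limsup\|E-E'\|_2\le\delta$. Then $\|E\|_2^2$ converges, and we call its limit $s$ the variance of $E$. For bounded continuous $f_1,f_2$,
\begin{equation}\label{eq:norm}
\|f_1(Q)E+f_2(Q)Z\|_2^2\longrightarrow s\,\nu(f_1^2)+\nu(f_2^2).
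\end{equation}
For exactly white $E$ this follows by taking the trace of the covariance. The general case follows by approximation.

\begin{lemma}\label{lem:step}
Let $Q$ be quasirandom and let $E$ be white with variance $s$. Let $f_1,f_2$ be bounded and continuous, with $\nu(f_1)=0$ and $t=s\nu(f_1^2)+\nu(f_2^2)>0$. Put $W=f_1(Q)E+f_2(Q)Z$. For a Lipschitz function $\eta$, define $w,c,b$ as in \eqref{eq:const} with $r=1/t$. Then
\[
E^+=S-\eta(S+W)+cI_d+bW
\]
is white, with variance $\tau[(x-\eta(x+w)+c+bw)^2]$.
\end{lemma}

\begin{proof}
Take $w$ free from $\mathsf g$, and fix $\delta>0$. Choose an exactly white $E'=aG+U$ within $\delta$ of $E$, with variance $s'$. Choose a polynomial $h$ with $\tau[(x-h(\mathsf g))^2]\le\delta^2$. Define $W'$ and $t'$ from $E'$, and put $w'=\sqrt{t'/t}\,w$.

Since $\nu(f_1)=0$, quasirandomness gives $\|f_1(Q)\|_\square\to0$. So $W'$ is primitive by Lemma~\ref{lem:closure}(c). Moreover,
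\[
\Cov(W',G)=af_1(Q),\qquad \big\|\Cov(W',W')-(s'f_1^2+f_2^2)(Q)\big\|_F=o(d).
\]
By quasirandomness and Lemma~\ref{lem:box}(a), Proposition~\ref{prop:semi} applies to $(G,W')$, with limit the free pair $(\mathsf g,w')$.

In particular, the mean spectral distribution of $h(G)+W'$ converges in moments to the compactly supported law of $h(\mathsf g)+w'$. Choose a polynomial $P$ with $\tau[(\eta-P)^2(h(\mathsf g)+w')]\le\delta^2$. Then also $\limsup\|(\eta-P)(h(G)+W')\|_2\le\delta$.

The map $X\mapsto\eta(X)$ is Lipschitz for the Frobenius norm and in $L^2(\tau)$, with the constant of $\eta$. Put $T(\mathsf g,w')=h(\mathsf g)-P(h(\mathsf g)+w')$. It follows that $S-\eta(S+W)$ is asymptotically within $O(\delta)$ of $T(G,W')$, and that $x-\eta(x+w)$ is within $O(\delta)$ of $T(\mathsf g,w')$.

By Proposition~\ref{prop:semi}, $T(G,W')\equiv c_0I_d+c_1G+c_2W'+U'$, where $c_1G+U'$ is exactly white. The coefficients are those of the orthogonal projection of $T(\mathsf g,w')$ on $1,\mathsf g,w'$. Hence $c_0=-c+O(\delta)$ and $c_2=-b+O(\delta)$. So $E^+$ is asymptotically within $O(\delta)$ of $c_1G+U'$, whose variance is within $O(\delta)$ of the claimed value.
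\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
We show by induction that $E=S-\omega$ is white with variance $1/\gamma$. Initially this says that $S$ is white with variance $v$, which is Lemma~\ref{lem:step} with $E=0$, $f_1=0$, $f_2=1$ and $\eta=0$.

In \eqref{eq:alg} we have $X=S+f_1(Q)E+f_2(Q)Z$, where
\[
f_1(q)=\frac{q}{\theta(\gamma+q)}-1,\qquad f_2(q)=\frac{\sqrt q}{\theta(\gamma+q)} .
\]
Here $\nu(f_1)=0$ and $\nu(f_1^2)/\gamma+\nu(f_2^2)=(1-\theta)/(\gamma\theta)=1/r$. Note also that $r=\varrho(\gamma)$. By Lemma~\ref{lem:step}, $S-\omega^+=E^+/(1-b)$ is white with variance $1/\gamma^+$.

For $\eta(x+w)=\tau[x|x+w]$, the orthogonality of $x-\eta(x+w)$ to functions of $x+w$ gives
\[
c=0,\qquad b=rm(r)<1,\qquad \frac1{\gamma^+}=\frac{m(r)}{1-rm(r)}=\frac1{\Gamma(r)} .
\]
Lipschitz functions are dense in $L^2(\mu_{1/r})$, so $\gamma^+$ can be made arbitrarily close to $\Gamma(\varrho(\gamma))$. By continuity and Lemma~\ref{lem:fp}, finitely many steps bring $\gamma$ within $\delta$ of $\gamma^\star$.

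Finally, $S-\hat S=(\gamma+Q)^{-1}(\gamma E-Q^{1/2}Z)$. Apply \eqref{eq:norm} to $a(Q)^{1/2}(S-\hat S)$.
\end{proof}

\section{Sufficiency in Theorem~\ref{thm:main}, and its consequences}

Let $f_s=f_0+sa$ for $s\in[0,1]$. We assume that $f_0,a\ge0$ are continuous, that $a$ is bounded, and that $f_0$ grows at most linearly. Let $\nu_s$ be the image of $\nu$ under $f_s$, and suppose $\nu_s\ne\delta_0$ for $s>0$.

By Lemma~\ref{lem:fp}, the solution $(r_s,\gamma_s)$ for $\nu_s$ is continuous and monotone in $s>0$. The potential \eqref{eq:pot} is $C^1$ and stationary at this solution. The chain rule for continuous functions of bounded variation therefore gives
\begin{equation}\label{eq:env}
\iRS(\nu_1)-\iRS(\nu_0)=\frac12\int_0^1\rd s\int\frac{a(q)}{\gamma_s+f_s(q)}\,\nu(\rd q).
\end{equation}
This includes the case $f_0=0$, with the convention $\iRS(\delta_0)=0$. Indeed, in that case $r_s=O(s)$ and $\gamma_s\ge1/v$, so $\iRS(\nu_s)\to0$ as $s\to0$.

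If $Q$ is quasirandom, so is each $f_s(Q)$, and Proposition~\ref{prop:alg} applies to it. The weight there may be any bounded continuous $a(Q)\succeq0$, because \eqref{eq:norm} holds for functions of $Q$. The derivative in (F4) is $O(N)$ uniformly in $s$. Hence (F4), the reverse Fatou lemma and \eqref{eq:env} give
\begin{equation}\label{eq:area}
\limsup_{d\to\infty}\frac{I(f_1(Q))-I(f_0(Q))}N\le\iRS(\nu_1)-\iRS(\nu_0).
\end{equation}

\begin{proof}[Proof that (i) implies (iii)]
Fix $K>0$, and let $\nu^K$ be the law of $q\wedge K$. Apply \eqref{eq:area} from $0$ to $q\wedge K$, and from $q\wedge K$ to the constant $K$. For the law $\delta_K$ we have $r^\star=K$ and $\iRS=\psi(K)$. Thus
\[
\limsup\frac{I(Q\wedge K)}N\le\iRS(\nu^K),\qquad
\limsup\frac{I(K\,\Id)-I(Q\wedge K)}N\le\psi(K)-\iRS(\nu^K).
\]
By (F3), $I(K\,\Id)/N\to\psi(K)$. Hence $I(Q\wedge K)/N\to\iRS(\nu^K)$.

A coordinate observed with signal-to-noise ratio $q$ can be estimated with error $1/q$. Applying (F4) from $Q\wedge K$ to $Q$ therefore gives
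\[
0\le I(Q)-I(Q\wedge K)\le\frac12\Tr\log\Big(1\vee\frac QK\Big)\le\frac{\Tr Q}{2K}.
\]
Let $K\to\infty$ and use the continuity of $\iRS$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mmse}]
Proposition~\ref{prop:alg} with $a=1$ gives the estimator and the upper bound $g(\gamma^\star)=m(r^\star)$. For the lower bound, additional observations can only decrease the error, so (F4) gives
\[
\E\big|S-\E[S|Y]\big|^2\ge\frac2\lambda\big(I(Q+\lambda\,\Id)-I(Q)\big).
\]
Divide by $N$ and let $d\to\infty$, using the implication just proved. Then let $\lambda\to0$. By \eqref{eq:env}, the right-hand side tends to $g(\gamma^\star)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:thr}]
By Lemma~\ref{lem:mono}, $rm(r)=2r\psi'(r)$ increases to a limit as $r\to\infty$. By (F2), this limit is $\mathfrak d$. Restoring $\Delta$, equation \eqref{eq:fp} gives
\[
r^\star m(r^\star)=\int\frac{q}{q+\gamma^\star\Delta}\,\nu(\rd q).
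\]
If $p>\mathfrak d$, this forces $\gamma^\star\Delta\ge c$ for some $c>0$, and so $m(r^\star)\le1/\gamma^\star\le\Delta/c$. If $p<\mathfrak d$, it forces $r^\star$ to stay bounded, so $m(r^\star)$ is bounded below.
\end{proof}

\section{Necessity in Theorem~\ref{thm:main}}

Suppose that (ii) fails for some $\Delta$, which we rescale to $1$. Put $\Pi=Q(1+Q)^{-1}$ and $\theta=\int\frac q{1+q}\nu(\rd q)$. By Lemma~\ref{lem:box}(c), we may pass to a subsequence on which $C_4(\Pi)\to C>\theta^4$. We construct a prior for which (iii) fails.

\subsection{The prior and its replica prediction}

By \cite{BV}, small polynomial perturbations of the $R$-transform of a semicircle law are $R$-transforms of probability measures. So, for small $\varepsilon>0$, there is a law $\mu^\varepsilon$ with $R$-transform $z+\varepsilon z^3$. It has variance $1$ and fourth moment $2+\varepsilon$. Its free cumulants are bounded by $1$, so its support lies in $[-4,4]$. The function $z/2+\varepsilon z^3$ is also an $R$-transform, so (F1) and (F2) apply to $\mu^\varepsilon$ with $t=1/2$.

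At a point $y$ of positive density, the Cauchy transform $\mathsf G$ of $\mu^\varepsilon$ satisfies $y=1/\mathsf G+\mathsf G+\varepsilon\mathsf G^3$ and $|\mathsf G|\le\sqrt2$. Put $\xi=2\operatorname{Re}\mathsf G$. Taking imaginary parts of this equation, before and after multiplication by $\mathsf G$, gives
\[
|\mathsf G|^{-2}=1+\varepsilon(\xi^2-|\mathsf G|^2),\qquad y-\xi=\varepsilon\,\xi(\xi^2-2|\mathsf G|^2).
\]
Thus $y-\xi=\varepsilon(y^3-2y)+O(\varepsilon^2)$. The free Fisher information of $\mu^\varepsilon$ is therefore
\[
1+\int(y-\xi)^2\,\rd\mu^\varepsilon=1+\varepsilon^2+O(\varepsilon^3).
\]

Take $\mu_0=\mu^\varepsilon$ and $u=r/(1+r)$. The law $\mu_{1/r}$, rescaled to unit variance, is $\mu^{\varepsilon u^2}$. Hence, uniformly in $r$,
\[
m(r)=1-u-\varepsilon^2u^3(1-u)^2(1+O(\varepsilon)),\qquad
\psi(r)=\frac12\log(1+r)-\frac{\varepsilon^2u^4}8+O(\varepsilon^3).
\]
It follows that $\Gamma=1+O(\varepsilon^2)$, so $(r^\star,\gamma^\star)=(\theta/(1-\theta),1)+O(\varepsilon^2)$. At $\varepsilon=0$, the potential is stationary at $(\theta/(1-\theta),1)$. Therefore
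\begin{equation}\label{eq:pred}
\iRS=\frac12\int\log(1+q)\,\nu(\rd q)-\frac{\varepsilon^2\theta^4}8+O(\varepsilon^3).
\end{equation}

Let $\Lambda$ be a deterministic diagonal matrix with ordered entries, $\Tr\Lambda=0$, $|\Lambda|^2=N-1$, $\|\Lambda\|_\op\le5$, and limiting spectrum $\mu^\varepsilon$. Let $O$ be the Haar matrix of ordered eigenvectors of $G\sim\mathrm{GOE}(d)$. Our signal is
\[
S=O\Lambda O^\top+(\tr G)\,I_d .
\]
It satisfies Assumption~\ref{ass:prior}. It is centered with covariance $\Id$, because conjugation acts irreducibly on traceless symmetric matrices. The whitened observation $\tilde Y=\Pi^{1/2}S+(\Id-\Pi)^{1/2}Z$ also has covariance $\Id$, so
\begin{equation}\label{eq:kl}
I(Q)=\tfrac12\Tr\log(\Id+Q)-\mathrm{KL},
\end{equation}
where $\mathrm{KL}$ is the relative entropy of $\tilde Y$ with respect to $\mathrm{GOE}(d)$. We now bound $\mathrm{KL}$ from below.

\subsection{The fourth cumulant}

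Let $P_0$ be the projection on traceless matrices. Define symmetric $4$-tensors on $(\Sd,\langle\cdot,\cdot\rangle)$ by
\[
\langle\mathcal T,X^{\otimes4}\rangle=\frac d2\Tr[(P_0X)^4],\qquad \langle\mathcal P,X^{\otimes4}\rangle=|P_0X|^4 .
\]

\begin{lemma}\label{lem:cum}
For bounded self-adjoint $M$, $\langle\mathcal T,M^{\otimes4}\mathcal T\rangle=\frac N6C_4(M)+o(N)$. The fourth cumulant tensor $\mathcal K$ of $S$ satisfies $|\mathcal K-6\varepsilon\mathcal T|=o(\sqrt N)$.
\end{lemma}

\begin{proof}
In orthonormal coordinates, $\mathcal T$ is $2/d$ times the symmetrization of $T(B_1,\dots,B_4)=\Tr[B_1B_2B_3B_4]$, where the $B_i$ run over a Frobenius-orthonormal basis of traceless symmetric matrices. Put $M_0=P_0MP_0$, and view $T$ as a tensor on $\R^{d\times d}$. The inner product is $4/d^2$ times the average of $\langle T,M_0^{\otimes4}\sigma T\rangle_F$ over the $24$ permutations $\sigma$.

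Each of the $8$ dihedral permutations contributes $\Tr[R(M_0)^4]$. For any other $\sigma$, some splitting of the four legs into two pairs groups adjacent legs of $T$ and opposite legs of $\sigma T$. At this splitting, $T$ has nuclear norm $d^3$ and $\sigma T$ is a permutation matrix, so the term is $O(d^3)$. Finally, $C_4(M_0)=C_4(M)+o(1)$ because $\|M-M_0\|_F=O(1)$. This proves the first claim.

The invariant quartic forms on traceless symmetric matrices are spanned by $\Tr X^4$ and $(\Tr X^2)^2$. The trace component of $S$ is an independent Gaussian. Hence $\mathcal K=a\mathcal T+b\mathcal P$ for some scalars $a,b$. Using $\E(P_0G)^{\otimes4}=3\mathcal P$ and $\mathcal K=\E(P_0S)^{\otimes4}-3\mathcal P$, we find
\begin{gather*}
|\mathcal T|^2=\frac N6+o(N),\qquad \langle\mathcal T,\mathcal P\rangle=O(N),\qquad |\mathcal P|^2=\frac{N^2-1}3,\\
\langle\mathcal K,\mathcal T\rangle=\varepsilon N+o(N),\qquad \langle\mathcal K,\mathcal P\rangle=-2(N-1).
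\end{gather*}
Solving the two linear equations gives $a\to6\varepsilon$ and $b=O(1/N)$.
\end{proof}

\subsection{Lower bound on the relative entropy}

Put $Y_u=\sqrt u\,\tilde Y+\sqrt{1-u}\,Z'$, where $Z'$ is an independent GOE matrix. Let $\ell_u$ be the log-density of $Y_u$ relative to $\mathrm{GOE}(d)$. De Bruijn's identity states that
\[
\mathrm{KL}=\int_0^1\E|\nabla\ell_u(Y_u)|^2\,\frac{\rd u}{2u}.
\]
Let $\mathcal H=(\Pi^{1/2})^{\otimes4}\mathcal T$, and let $H(y)=\langle\mathcal H,{:}y^{\otimes4}{:}\rangle$ be the associated Hermite polynomial. It satisfies $\langle y,\nabla H\rangle-\operatorname{div}\nabla H=4H$. Integration by parts gives $4\,\E H(Y_u)=\E\langle\nabla\ell_u,\nabla H\rangle(Y_u)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:fisher}
\E|\nabla\ell_u(Y_u)|^2\ge\frac{16\,(\E H(Y_u))^2}{\E|\nabla H(Y_u)|^2}.
\end{equation}

\emph{The numerator.} Since $Y_u$ is centered with covariance $\Id$, the tensor $\E\,{:}Y_u^{\otimes4}{:}$ is its fourth cumulant. By Lemma~\ref{lem:cum},
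\[
\E H(Y_u)=u^2\langle\mathcal T,\Pi^{\otimes4}\mathcal K\rangle=u^2(\varepsilon C+o(1))N .
\]

\emph{The denominator.} Let $Y'_u$ be obtained from $Y_u$ by replacing $S$ with $G$. It is standard Gaussian, so
\[
\E|\nabla H(Y'_u)|^2=4\cdot4!\,|\mathcal H|^2=(16C+o(1))N .
\]
With $X(y)=P_0\Pi^{1/2}y$, we have $\nabla H(y)=4\Pi^{1/2}P_0(X(y)^3)-\mathcal Ly$. The operator $\mathcal L$ is the Gaussian mean of the Jacobian of the cubic term, so $\|\mathcal L\|_\op\le12\,\E\|X(Y'_u)\|_\op^2$.

For a unit vector $z$, the variables $z^\top X(Y_u)z$ and $z^\top X(Y_u')z$ are centered and sub-Gaussian with variance proxy $O(1/d)$. For the part depending on $O$, this is concentration of Lipschitz functions on $SO(d)$ \cite{Mec}. A net argument then bounds all moments of $\|X(Y_u)\|_\op$ and $\|X(Y'_u)\|_\op$, uniformly in $d,u,\varepsilon$.

Now use $\|X^3-X'^3\|_F\le3\max(\|X\|_\op,\|X'\|_\op)^2\|X-X'\|_F$. Since $\tr[(S-G)^2]\to W_2(\mu^\varepsilon,\mu^0)^2$ in $L^2$, we obtain
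\[
\E|\nabla H(Y_u)-\nabla H(Y'_u)|^2\le\big(O(W_2(\mu^\varepsilon,\mu^0)^2)+o(1)\big)N .
\]
So the denominator in \eqref{eq:fisher} is at most $(16C+\delta_\varepsilon+o(1))N$, uniformly in $u$, where $\delta_\varepsilon\to0$ as $\varepsilon\to0$.

\emph{Conclusion.} Integrating over $u$ and using \eqref{eq:kl}, we obtain along our subsequence
\[
\limsup\frac{I(Q)}N\le\frac12\int\log(1+q)\,\nu(\rd q)-\frac{\varepsilon^2}8\cdot\frac{16C^2}{16C+\delta_\varepsilon}.
\]
Since $C>\theta^4$, this is strictly smaller than \eqref{eq:pred} for small $\varepsilon$. So (iii) fails, which completes the proof of Theorem~\ref{thm:main}. \qed

\section{Proof of Proposition~\ref{prop:ex}}

We use Lemma~\ref{lem:box}(b) and (d) throughout. The supremum of a bilinear form over pairs of contractions is at most twice its maximum over a net of $e^{O(d^2)}$ pairs. A $1$-Lipschitz function on a product of copies of $SO(k)$ has tails $2e^{-ck\delta^2}$ around its mean \cite{Mec}. If $Q$ is a projection, it suffices to test $Q$ itself.

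\medskip\noindent\textbf{(a)} The function $U\mapsto d^{-2}(Uf(D)U^\top)[A,B]$ is $O(1/d)$-Lipschitz. Its tails are therefore $2e^{-c\delta^2d^4}$, which allows a union bound over the net. The mean of $Uf(D)U^\top$ is $N^{-1}\Tr f(D)\,\Id$.

\medskip\noindent\textbf{(b)} Put $\phi_\mu=2\Phi_\mu/d$. Then $Q=\sum_\mu\phi_\mu\langle\phi_\mu,\cdot\rangle$ and $\Cov(\phi,\phi)=4d^{-2}\,\Id$.

Let $0\preceq K\preceq\Id$. With probability tending to one, $S=K^{1/2}G$ is bounded and $\tr S^2=\Tr K/N+o(1)$. The central limit hypothesis gives, for every real $s$,
\[
\E e^{-s^2\langle\phi,K\phi\rangle/2}=\E\cos(s\Tr[\Phi S])=e^{-s^2\Tr K/N}+o(1).
\]
Thus $\langle\phi,K\phi\rangle-2\Tr K/N\to0$ in probability. The convergence also holds in $L^1$, by positivity and convergence of the means. By linearity, it holds for every bounded sequence $K$, hence uniformly over $\|K\|_\op\le1$.

Let $\mathcal G=(Q+\lambda)^{-1}$, and let $\mathcal G_\mu$ be the same resolvent without sample $\mu$. Put $g_K=\Tr[K\mathcal G]/N$. The Sherman--Morrison formula gives
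\[
\frac{\Tr K}N-\lambda g_K=\frac1N\sum_\mu\frac{\langle\phi_\mu,K\mathcal G_\mu\phi_\mu\rangle}{1+\langle\phi_\mu,\mathcal G_\mu\phi_\mu\rangle}=\frac{4\alpha\,g_K}{1+2g_{\Id}}+o(1)\quad\text{in }L^1 .
\]
Taking $K=\Id$ shows that $g_\Id$ converges to the Marchenko--Pastur value $g$. Then $g_K=g\Tr K/N+o(1)$, uniformly in $K$. In particular, $\|\E\mathcal G-g\,\Id\|_\square\to0$.

For the fluctuations, $R(\mathcal G_\mu-\mathcal G)$ is the Kronecker product $c_\mu V_\mu\otimes V_\mu$. Here $V_\mu=\sqrt{d/2}\,\mathcal G_\mu\phi_\mu$, $0\le c_\mu\le1$ and $c_\mu\|V_\mu\|_F^2\le1/\lambda$. This matrix has norm at most $1/\lambda$, and its square is at most $\lambda^{-1}V_\mu^2\otimes I_d$. Given the other samples, $\E V_\mu^2\preceq O(1/d)I_d$.

So the Doob martingale of $R(\mathcal G)$ has bounded increments and predictable variation $O(d)$. By the matrix Freedman inequality \cite{Tro}, $\|R(\mathcal G-\E\mathcal G)\|_\op=O(\sqrt{d\log d})$ with probability tending to one.

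\medskip\noindent\textbf{(c)} Let $(\mathsf a_{ij})$ be the adjacency matrix. For contractions $A,B$,
\[
(Q-p\,\Id)[A,B]=\frac12\sum_{i,j}(\mathsf a_{ij}-p)A_{ii}B_{jj}+O(d).
\]
The diagonals of contractions range over $[-1,1]^d$. So this is uniformly $o(d^2)$ exactly when the discrepancy condition of \cite{CGW} holds.

\medskip\noindent\textbf{(d)} Normalize the basis $(B_e)$ in Frobenius norm, and let $\epsilon_e$ indicate the kept elements. Then $R(Q-p\,\Id)=\sum_e(\epsilon_e-p)B_e\otimes B_e$. The terms are independent and centered, with norm at most $1$, and
\[
\sum_eB_e^2\otimes B_e^2\preceq\sum_eB_e^2\otimes I_d=\frac{d+1}2\,I_d\otimes I_d .
\]
By \cite{Tro}, the sum has norm $O(\sqrt{d\log d})$ with probability tending to one.

\medskip\noindent\textbf{(e)} Let $C_\mu=\frac1d\sum_ax_ax_a^\top$ for the $\mu$-th sequence. Then $Q(S)=2\sum_{\mu\le T}C_\mu SC_\mu$. With probability tending to one, the $C_\mu$ are uniformly bounded and $\Tr Q=O(N)$. Condition on their eigenvalues. Their eigenbases $O_\mu$ may then be taken independent and Haar on $SO(d)$.

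A unit tangent variation of $O_\mu$ changes $C_\mu$ by a matrix of rank at most $2L$ and Frobenius norm $O(1)$. It therefore changes $Q$ by $O(L^{3/2})$ in nuclear norm. Hence $d^{-2}(Q+\lambda)^{-1}[A,B]$ has squared Lipschitz constant $O(TL^3/d^4)=O(L/d^2)$, and tails $2e^{-c\delta^2d^3/L}$. If $L=o(d)$, this allows a union bound over the net. By invariance, the conditional mean of the resolvent is scalar on traceless matrices. So $Q$ is quasirandom.

If $L\asymp d$, then $T$ and $\|Q\|_\op$ are bounded. Take $A=C_1-(\tr C_1)I_d$, for which $\tr A^2\asymp1$. Then $Q[A,A]=\sum_\mu\Tr[C_\mu A]^2+O(d)\ge cd^2$, whereas $\Id[A,A]=O(d)$. So $Q$ is not quasirandom.

\medskip\noindent\textbf{(f)} Extend the contractions $A,B$ by zero to $(\R^D)^{\otimes k}$. The projection $Q$ is the average of the $(2k)!$ permutation operators $\sigma$. So $Q[A,B]$ is the average of $\Tr[\sigma(A\otimes B)]$.

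Suppose that $\sigma$ moves $j$ factors from the first block of $k$ factors to the second. Since $A$ and $B$ absorb permutations within their blocks, $\Tr[\sigma(A\otimes B)]=\Tr[A_jB_j]$. Here $A_j,B_j$ are the partial traces over $k-j$ factors, which have norm at most $D^{k-j}$. For $j\ge1$, the term is at most $D^{2k-j}=o(d^2)$ in absolute value. The case $j=0$ has probability $1/\binom{2k}k$. Thus, uniformly in $A$ and $B$,
\[
Q[A,B]=\frac{\Tr A\,\Tr B}{\binom{2k}k}+o(d^2)=\frac2{\binom{2k}k}\,\Id[A,B]+o(d^2).
\]
This is quasirandomness with $p=2/\binom{2k}k$. \qed

\end{document}
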